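# Giving Up Options in Pessimistic Bi-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pessimistic bi-level problem, an option that the follower never exercises can change the payoffs of both players. We ask which options the follower should keep if he may give up the others before the leader moves. We assume compact convex strategy sets and payoffs in $[0,1]$ that are affine in the follower's decision. In the leader's decision, the leader's payoff is assumed concave and the follower's affine. This covers all bimatrix games in mixed strategies. For a conservative approximation of the follower's problem with tolerances $\epsilon$ and $\eta$, we prove that $O(\gamma^{-1}\eta^{-2}\log(2/(\epsilon\eta\gamma)))$ options suffice to come within $\gamma$ of the optimal value, whatever the dimensions of the game. The bound is sharp for small fixed $\gamma$, small $\eta$ and $\epsilon\le\eta^2$. For bi-affine payoffs on a simplex and a polytope, we derive an approximation scheme that is polynomial for fixed tolerances. It cannot be made fully polynomial unless $\mathcal P=\mathcal{NP}$.

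## 1 Introduction

We consider a family of pessimistic bi-level problems, one for each non-empty closed set $Z\subseteq Y$:

$$\theta(Z)=\sup_{x\in X}V(x,Z),\tag{1.1a}$$

where

$$V(x,Z)=\min\Big\{a(x,y):\ y\in\arg\max_{y'\in Z}b(x,y')\Big\}.\tag{1.1b}$$

Unless stated otherwise, we make the following assumption.

**(A)** The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are non-empty, compact and convex. The functions $a,b:X\times Y\to[0,1]$ are continuous and affine in $y$. Moreover, $a$ is concave in $x$ and $b$ is affine in $x$.

We call $Z$ a *menu* and its elements *options*. Menus need not be convex, so (1.1) is in general non-convex and its supremum may not be attained.

Problem (1.1) describes a Stackelberg game. A leader with payoff $a$ chooses $x$, and a follower with payoff $b$ responds with an option from $Z$. The leader prepares for the worst optimal response, and the follower receives $v(x,Z)=\max_{y\in Z}b(x,y)$. Convexity of $Y$ and affinity in $y$ hold as soon as lotteries count as options. The conditions on $x$ hold whenever the leader mixes between finitely many actions, and also in the two examples below, where he does not randomise.

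**Production planning.** Tsoukalas, Wiesemann and Rustem [16] study a duopoly in which the follower is given the option to invest in cheaper production. They note that this lowers his profit, although he does not invest: the leader knows about the option and raises his output to forestall it. The follower would thus gain from giving the option up.

**Principal-agent problem.** Unexercised options can also help. In the second example of [16], a principal offers a profit share $x\in[0,1]$ and an agent chooses an effort $\phi\in[0,1]$. The (unnormalised) payoffs are

$$a=5(1-x)\phi^2,\qquad b=10+5x\phi^2-\phi-\big(5[\phi-1/2]^+\big)^2 .$$

If all efforts are available, the principal holds the agent to his fixed salary of 10. Suppose that the agent keeps only the efforts $0$, $0.4$ and $0.7$. He then switches between them at $x=1/2$ and $x=26/33$. The principal offers just above $26/33$, and the agent chooses $0.7$ and obtains $10+38/165\approx10.23$. Both unexercised options are needed. Without $0.4$ the agent obtains 10, and without $0$ he obtains $9.6$.

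These observations lead us to ask which menu the follower should commit to. We let him be as cautious as the leader, so he prepares for the worst maximising sequence of (1.1):

$$W^*=\sup_Z U(Z),\qquad U(Z)=\lim_{\eta\downarrow0}\ \inf\{v(x,Z):V(x,Z)>\theta(Z)-\eta\}.\tag{1.2}$$

This is a three-level problem whose first decision is a set. A menu has to meet every unwelcome leader decision with a credible threat, so one might expect good menus to be exponentially large in the dimension. We show that under (A) the threats can be arranged along a single curve. For a conservative approximation $W(\epsilon,\eta)$ that converges to $W^*$, we obtain the following results.

- A number of options that is independent of $n$ and $m$, and logarithmic in $1/\epsilon$, suffices to come within $\gamma$ of $W(\epsilon,\eta)$. For small fixed $\gamma$, small $\eta$ and $\epsilon\le\eta^2$, the worst-case number is $\Theta(\eta^{-2}\log(1/\epsilon))$ (Theorems 3.4 and 3.5).
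- For bi-affine payoffs on a simplex $X$ and a polytope $Y$, such a menu can be found in polynomial time for fixed tolerances (Theorem 4.1). The problem is $\mathcal{NP}$-hard for inverse-polynomial tolerances (Theorem 3.6).

Section 2 reviews related work. Section 3 analyses the structure, size and complexity of good menus, and Section 4 develops the solution procedure. We return to the examples in Section 5 and conclude in Section 6.

## 2 Relation to existing research

Problem (1.2) touches three lines of research. We are not aware of earlier dimension-free bounds on the size of menus, or of an approximation scheme for choosing them, in general games.

**2.1 Pessimistic bi-level problems.** For a fixed menu, (1.1) is studied in [16, 17], where optimal responses are replaced by strictly $\epsilon$-optimal ones. We adopt this approximation. For bimatrix games it is the robust Stackelberg equilibrium of Gan et al. [11], who prove $\mathcal{NP}$-hardness and give a quasi-polynomial approximation scheme. In these works, the follower's options are part of the data.

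**2.2 Commitment to sets of actions.** The idea that a player can gain by discarding options goes back at least to Schelling [14]. Commitment to subsets of actions ahead of a simultaneous game is analysed in [3, 6]. In the disarmament games of Deng and Conitzer [10], both players remove strategies in turn. In (1.2), only one player removes strategies, and his opponent then acts as a Stackelberg leader.

**2.3 Manipulation of the leader.** The closest models come from contract theory. Garrett et al. [12] let an agent design his technology before the principal offers a contract. Deng and Li [9] let him disclose a closed set of actions, with ties broken in his favour. Condorelli and Szentes [7] treat a related pricing problem. The timing of (1.2) is thus not new, but these works concern particular payoff structures. For general bimatrix games, Birmpas et al. [5] show that a follower who can report arbitrary false payoffs can induce precisely the outcomes that give the leader at least his maximin value. Our follower has no such freedom, since each threat must be optimal for his true payoffs.

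Our proofs borrow the time discretisation of viability theory [2], the decay argument behind Datko's theorem [8], and the sampling argument of [1, 13].

## 3 Problem analysis

We first introduce the approximation of (1.2). We then describe a certificate for good menus and use it to bound their size. We close with a matching lower bound and a hardness result.

**3.1 $(\epsilon,\eta)$-approximations.** Let $\epsilon,\eta\in(0,1]$. As in [16], an option $y\in Z$ is *$\epsilon$-optimal* at $x$ if $b(x,y)>v(x,Z)-\epsilon$. Let $V_\epsilon(x,Z)$ be the infimum of $a(x,\cdot)$ over these options, and let $\theta_\epsilon(Z)=\sup_xV_\epsilon(x,Z)$. We define

$$U_{\epsilon,\eta}(Z)=\inf\{v(x,Z):V(x,Z)>\theta_\epsilon(Z)-\eta\},\qquad W(\epsilon,\eta)=\sup_ZU_{\epsilon,\eta}(Z).$$

Hence, $U_{\epsilon,\eta}(Z)$ is guaranteed against an exact leader, and also against one who solves only the $\epsilon$-approximation, with an error below $\eta$.

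By compactness, $V_\epsilon(x,Z)$ increases to $V(x,Z)$ as $\epsilon\downarrow0$. Therefore $\theta_\epsilon(Z)\uparrow\theta(Z)$, and as $\epsilon,\eta\downarrow0$,

$$U_{\epsilon,\eta}(Z)\uparrow U(Z),\qquad W(\epsilon,\eta)\uparrow W^*.$$

The speed of convergence depends on the game.

We say that $Z$ *enforces* the pair $(u,\tau)$ if $V(x,Z)>\tau$ implies $v(x,Z)\ge u$ for all $x\in X$. In words, the leader cannot secure more than $\tau$ without conceding $u$. By definition, $Z$ enforces $(U_{\epsilon,\eta}(Z),\theta_\epsilon(Z)-\eta)$.

**3.2 Ladders.** Options $z_0,\dots,z_K$ form a *ladder* for $(u,\tau)$, with steps $\delta_k>0$ and rate $\nu\ge0$, if there are weights $0<\alpha_0\le\dots\le\alpha_K$ such that for all $x\in X$,

$$\alpha_{k+1}\big(b(x,z_{k+1})-u\big)-\alpha_k\big(b(x,z_k)-u\big)\ge\delta_k\alpha_k\big(a(x,z_k)-\tau\big)\quad(k<K),\tag{3.1a}$$

$$\nu\big(b(x,z_K)-u\big)\ge a(x,z_K)-\tau .\tag{3.1b}$$

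Whenever an option is too good for the leader and too poor for the follower, these inequalities make the follower prefer the next one.

**Lemma 3.1.** *A ladder for $(u,\tau)$ enforces $(u,\tau)$.*

*Proof.* Let $z_k$ be an optimal response to $x$, and suppose that $b(x,z_k)<u$. If $k<K$, then $b(x,z_{k+1})-u\le b(x,z_k)-u<0$ and $\alpha_{k+1}\ge\alpha_k$, so the left side of (3.1a) is non-positive. If $k=K$, the left side of (3.1b) is non-positive. In both cases $a(x,z_k)\le\tau$. ∎

We now prove an approximate converse. Fix $u\in[0,1]$, $\tau\in[-1,1]$ and $\gamma\in(0,1]$, and put $\omega=2/\gamma$. For a menu $Z$, consider the closed convex cone

$$\mathcal K=\{\alpha(y,1):\alpha\ge0,\ y\in\operatorname{conv}Z\}.$$

For $p=\alpha(y,1)$, we write

$$|p|=\alpha,\qquad A(x,p)=\alpha(a(x,y)-\tau),\qquad B(x,p)=\alpha(b(x,y)-u).$$

These three functions are linear in $p$. On $\mathcal K$, they satisfy $|A|\le2|p|$ and $|B|\le|p|$.

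**Lemma 3.2.** *Suppose that $Z$ enforces $(u+\gamma,\tau)$, and let $y_0\in Z$. There is a measurable curve $p:[0,\infty)\to\mathcal K$ with $p(0)=(y_0,1)$ such that, for all $s\le t$, we have $|p(s)|\le|p(t)|\le e^{\omega(t-s)}|p(s)|$ and*

$$B(x,p(t))-B(x,p(s))\ge\int_s^tA(x,p(r))\,dr\qquad\forall x\in X.\tag{3.2}$$

*Proof.* Let $0<\delta<1/\omega$ and $\Lambda=1/(1-\omega\delta)$. Given $p\in\mathcal K$ with $|p|=1$, consider

$$L(x,p')=B(x,p')-B(x,p)-\delta A(x,p')$$

for $x\in X$ and $p'\in\mathcal K$ with $1\le|p'|\le\Lambda$.

For every $x$, some $p'$ gives $L(x,p')\ge0$. Indeed, let $y$ attain the minimum in (1.1b). If $V(x,Z)\le\tau$, take $p'=(y,1)$. Otherwise $d=v(x,Z)-u\ge\gamma$, and $p'=\Lambda(y,1)$ gives

$$L\ge(\Lambda-1)d-2\delta\Lambda=\Lambda\delta(\omega d-2)\ge0.$$

The function $L$ is continuous, convex in $x$ and affine in $p'$, and both domains are compact and convex. By the minimax theorem [15], a single $p'$ satisfies $L(x,p')\ge0$ for all $x$.

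By homogeneity, we can repeat this step to obtain a sequence $p_0=(y_0,1),p_1,\dots$ Put $p^\delta(t)=p_{\lceil t/\delta\rceil}$. On bounded intervals, these curves are uniformly bounded for small $\delta$, and they satisfy the asserted inequalities up to errors $O(\delta)$. Along a sequence $\delta\to0$, they converge weakly in $L^2$ on every bounded interval to a curve $p$. By the Arzelà–Ascoli argument, we may also assume that $|p^\delta|$ converges locally uniformly.

Average the inequalities over short intervals around $s$ and $t$, let $\delta\to0$, and then shrink the intervals. This proves the assertions at all Lebesgue points of $p$, and also for $s=0$ with $p(0)=(y_0,1)$. At each remaining $t>0$, redefine $p(t)$ as a limit of values at Lebesgue points that tend to $t$. The inequalities then hold everywhere. ∎

It remains to replace the curve by few options. For $\kappa\in(0,1/50]$, we set

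$$\rho=\frac{\kappa\epsilon}{4\omega},\qquad T=\frac1\kappa\Big\lceil\log_2\frac{\omega^2}{\kappa^2\rho}\Big\rceil,$$

$$t_0=0,\quad w_0=\rho,\quad t_{k+1}=t_k+\kappa w_k,\quad w_{k+1}=\min\Big\{(1+\kappa^2)w_k,\frac1{4\omega}\Big\}.\tag{3.3}$$

Let $K$ be the first index with $t_K\ge T$. The widths $w_k$ reach $1/(4\omega)$ after $O(\kappa^{-2}\log(1/(\kappa\epsilon)))$ steps, and at most $4\omega T/\kappa+1$ further steps are needed. Hence,

$$K=O\Big(\frac1{\gamma\kappa^2}\log\frac1{\epsilon\kappa\gamma}\Big)\tag{3.4}$$

with an absolute constant.

**Proposition 3.3.** *Under the assumptions of Lemma 3.2, $\operatorname{conv}Z$ contains a ladder $z_0,\dots,z_K$ for $(u,\tau+17\kappa)$, with steps $\delta_k=\kappa w_k$ and a rate $\nu\in\kappa\mathbb Z\cap[0,2\omega]$, such that*

$$b(x,z_0)\ge b(x,y_0)-\kappa\epsilon\qquad\forall x\in X.\tag{3.5}$$

*Proof.* Let $p$ be the curve from Lemma 3.2. None of the choices below depends on $x$, which we omit from $A$ and $B$.

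*Step 1: an option at which the ladder can end.* Call $\nu>0$ large if

$$\int_0^\infty e^{-\nu t}|p(s+t)|\,dt\le\frac{|p(s)|}{2\kappa}\qquad\forall s\ge0 .$$

Every $\nu\ge\omega+2\kappa$ is large, and no $\nu<2\kappa$ is. Let $\nu+\kappa$ be the least large multiple of $\kappa$. Then $\nu\ge\kappa$ is not large, and $\nu+\kappa\le2\omega$.

The function $R(s)=\int_s^\infty e^{-(\nu+\kappa)t}|p(t)|\,dt$ satisfies $R'\le-2\kappa R$ and $R(0)\le1/(2\kappa)$. Since $|p|$ is non-decreasing, we also have $R(s)\ge e^{-(\nu+\kappa)s}|p(s)|/(2\omega)$. Together, these give

$$|p(s)|\le(\omega/\kappa)\,e^{(\nu-\kappa)s}.\tag{3.6}$$

Thus $q=\int_0^\infty e^{-\nu t}p(s+t)\,dt\in\mathcal K$ exists for every $s$. As $\nu$ is not large, we can choose $s$ with $|p(s)|<2\kappa|q|$. Multiplying (3.2) on $[s,s+t]$ by $\nu e^{-\nu t}$ and integrating over $t$, we obtain $\nu B(q)-B(p(s))\ge A(q)$. After scaling $q$ to $|q|=1$, we therefore have

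$$\nu B(q)\ge A(q)-2\kappa.\tag{3.7}$$

*Step 2: steering the curve towards $q$.* Put $P(t)=p(t)+\rho e^{\nu t}q$ and $F(t)=A(P(t))-2\kappa|P(t)|$. For $s\le t$, we have $|P(s)|\le|P(t)|\le e^{2\omega(t-s)}|P(s)|$. By (3.2) and (3.7),

$$B(P(t))-B(P(s))\ge\int_s^tF(r)\,dr .\tag{3.8}$$

For $t\ge T$, (3.6) gives $|p(t)|\le(\kappa/\omega)|P(t)|$. As $\nu+2\le3\omega$, it follows that

$$\nu B(P(t))-A(P(t))\ge-2\kappa|P(t)|-(\nu+2)|p(t)|\ge-5\kappa|P(t)|.\tag{3.9}$$

*Step 3: averaging over windows.* Define $\alpha_k$ and $z_k\in\operatorname{conv}Z$ by

$$P_k=\alpha_k(z_k,1)=\int_0^1P(t_k+\xi w_k)\,d\xi .$$

The weights $\alpha_k$ are non-decreasing, and (3.9) implies (3.1b) for $(u,\tau+17\kappa)$.

The interval $[t_k,t_{k+1}+w_{k+1}]$ has length at most $(1+\kappa+\kappa^2)/(4\omega)$. On this interval, therefore, $|P|\le2\alpha_k$ and $|F|\le5\alpha_k$. By (3.8),

$$B(P_{k+1})-B(P_k)\ge\int_0^1\int_{t_k+\xi w_k}^{t_{k+1}+\xi w_{k+1}}F(r)\,dr\,d\xi .$$

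The inner interval has length between $\kappa w_k$ and $(\kappa+\kappa^2)w_k$. Hence, the right side is at least

$$\int_0^{\kappa w_k}\int_0^1F(t_k+r+\xi w_k)\,d\xi\,dr-5\kappa^2w_k\alpha_k .$$

For $r=0$, the inner integral equals $A(P_k)-2\kappa\alpha_k$. Shifting the window by $r\le\kappa w_k$ changes it by at most $10\kappa\alpha_k$. We conclude that

$$B(P_{k+1})-B(P_k)\ge\kappa w_k\big(A(P_k)-17\kappa\alpha_k\big),$$

which is (3.1a) for $(u,\tau+17\kappa)$.

*Step 4: the first option.* Let $\beta=b(x,y_0)-u\in[-1,1]$ and $t\le\rho$. Then $B(p(t))\ge\beta-2\rho|p(t)|$ by (3.2). Moreover, $0\le|p(t)|-1\le\omega\rho|p(t)|$ and $e^{\nu t}\le2$. Thus,

$$B(P(t))-\beta|P(t)|\ge-(4+\omega)\rho|P(t)|\ge-\kappa\epsilon|P(t)|.$$

Averaging over $[0,\rho]$ yields (3.5). ∎

In short, every ladder enforces its pair, and every enforceable pair is certified by a ladder up to arbitrarily small errors. The length and the steps of this ladder do not depend on the game.

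**3.3 Size of near-optimal menus.** Threats alone are not enough: the menu must also leave the leader a decision that is worth more than $\tau$. This is the purpose of (3.5).

**Theorem 3.4.** *Assume (A), and let $\epsilon,\eta,\gamma\in(0,1]$. For every menu $Z$, there is a menu $Z'\subseteq\operatorname{conv}Z$ with*

$$|Z'|=O\Big(\frac1{\gamma\eta^2}\log\frac2{\epsilon\eta\gamma}\Big)\quad\text{and}\quad U(Z')\ge U_{\epsilon\eta/50,\,\eta/2}(Z')\ge U_{\epsilon,\eta}(Z)-\gamma .$$

*The implied constant is absolute. In particular, $W^*$ is the supremum of $U$ over finite menus.*

*Proof.* Put $\kappa=\eta/50$, $u=U_{\epsilon,\eta}(Z)-\gamma$ and $\tau=\theta_\epsilon(Z)-\eta$. If $u<0$, any singleton will do. Otherwise, choose $x^*$ with $V_\epsilon(x^*,Z)\ge\theta_\epsilon(Z)-\kappa$ and an optimal response $y_0$ to $x^*$. Every $y\in Z$ satisfies

$$a(x^*,y)+\frac{b(x^*,y_0)-b(x^*,y)}\epsilon\ge\theta_\epsilon(Z)-\kappa .$$

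For $\epsilon$-optimal $y$, this follows from the choice of $x^*$. For all other $y$, the fraction is at least 1. The inequality is affine in $y$, so it extends to $\operatorname{conv}Z$.

Let $Z'$ be the ladder from Proposition 3.3. By (3.5),

$$a(x^*,z_k)+\frac{b(x^*,z_0)-b(x^*,z_k)}\epsilon\ge\theta_\epsilon(Z)-2\kappa\qquad\forall k.\tag{3.10}$$

If $z_k$ is $\kappa\epsilon$-optimal in $Z'$ at $x^*$, the fraction is below $\kappa$. Hence, $\theta_{\kappa\epsilon}(Z')\ge\theta_\epsilon(Z)-3\kappa$, which gives $\theta_{\kappa\epsilon}(Z')-\eta/2\ge\tau+22\kappa$. By Lemma 3.1, $Z'$ enforces $(u,\tau+17\kappa)$. Thus, $U_{\kappa\epsilon,\eta/2}(Z')\ge u$. The last claim follows from Section 3.1. ∎

**3.4 Sharpness of the bound.** For fixed $\gamma$ and $\epsilon\le\eta^2\le1/2$, Theorem 3.4 uses $O(\eta^{-2}\log(1/\epsilon))$ options. Neither factor can be reduced.

**Theorem 3.5.** *There are absolute constants $c,\eta_0>0$ with the following property. For all $0<\eta\le\eta_0$ and $0<\epsilon\le\eta^2$, there is a bimatrix game with payoffs in $[0,1]$ in which every menu $Z$ of mixed strategies with $U(Z)\ge W(\epsilon,\eta)-1/500$ has at least $c\,\eta^{-2}\log(1/\epsilon)$ elements.*

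*Proof.* We use payoffs in $[-1,1]$. This doubles the tolerances and the admissible loss, and it preserves $\epsilon\le\eta^2$. We may assume that $\eta\le10^{-6}$.

*Step 1: the game.* Let $N=\lceil1/(\epsilon\eta)\rceil$, and let $Y$ consist of the probability vectors $\mu$ on $\{0,\dots,N\}$. For $\varphi\in\mathbb R^{N+1}$, put $(D\varphi)_j=(\varphi_{j+1}-\varphi_j)/\epsilon$ for $j<N$ and $(D\varphi)_N=0$. Define

$$Q=\{(\varphi,\chi)\in[-1,0]^{N+1}\times[-1,1]^{N+1}:\ \chi_j\le(D\varphi)_j+\eta\ \ \forall j\}.$$

Let $\varphi^*_j=-\epsilon\min\{\eta j/2,1\}$. Let $\chi^*_j=0$ for $j<2/\eta$ and $\chi^*_j=-1/2$ otherwise. Both $0$ and $2(\varphi^*,\chi^*)$ lie in $Q$.

The set $X$ is the convex hull of $Q\times\{0\}$ and $x^*=(\varphi^*,\chi^*,1)$. For $x=(\varphi,\chi,\lambda)$, we put

$$a(x,\mu)=\chi^\top\mu+1000\eta\lambda,\qquad b(x,\mu)=\varphi^\top\mu+\lambda .$$

This is a bimatrix game whose rows are the vertices of $X$.

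Consider the menu of all unit vectors. An optimal response $j$ has $(D\varphi)_j\le0$, so $V\le\eta+1000\eta\lambda$. At $x^*$, the $\epsilon$-optimal responses are the $j<2/\eta$, so $\theta_\epsilon\ge1000\eta$. Hence, $V>\theta_\epsilon-\eta$ implies $\lambda>0.998$, and then option $0$ yields at least $2\lambda-1$. It follows that $W(\epsilon,\eta)\ge0.996$.

*Step 2: two properties of good menus.* It suffices to consider a finite menu $Z$ with $U(Z)>0.99$. Write $\theta=\theta(Z)$, which is non-negative as $0\in X$. Choose $x=(\varphi,\chi,\lambda)$ with $V(x,Z)\ge\theta-\eta$ and $v(x,Z)>0.99$.

Then $\lambda>0.99$, so $(\varphi,\chi)\in(1-\lambda/2)Q\subseteq\frac23Q$. The decision $\frac32(\varphi,\chi,0)$ therefore lies in $X$, and it has the same optimal responses as $x$. This gives $\theta\ge\frac32(\theta-1001\eta)$, that is, $\theta\le3003\eta$.

An optimal response $\mu^0$ to $x$ satisfies

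$$-1001\eta\le\chi^\top\mu^0\le1-\lambda-\frac\lambda2\sum_{j\ge2/\eta}\mu^0_j .$$

Hence, $\mu^0$ has mass at least $0.97$ on $\{j<2/\eta\}$.

*Step 3: probing the menu.* Let $\psi(s)=(1+\cos s)/2$ for $|s|\le\pi$ and $\psi(s)=0$ otherwise. Then $|\psi'|\le1/2$, $\psi'$ is $\frac12$-Lipschitz, and $\psi''\le1/2-\psi$ almost everywhere. Put $\zeta=3004\eta$ and $L=1/(10\zeta)>4\pi$. Fix a scale $w\in[4/\eta,1/\epsilon]$ and define

$$G_\mu(s)=\sum_j\mu_j\,\psi(j/w-s),\qquad H(s)=\max_{\mu\in Z}G_\mu(s).$$

Step 2 gives $H(0)\ge0.97\,\psi(1/2)\ge0.9$.

For $s\in[0,L]$, consider the decision $(\varphi,D\varphi,0)\in X$ with $\varphi_j=\epsilon w\,\psi(j/w-s)-1$. Its optimal responses are the maximisers of $G_\mu(s)$. Taylor's theorem and $N/w>L+\pi$ give $(D\varphi)^\top\mu\ge-G_\mu'(s)-\eta$. Wherever $H$ is differentiable, all maximisers have $G'_\mu(s)=H'(s)$, and one of them gives the leader at most $\theta$. Thus $H'\ge-\zeta$ almost everywhere on $[0,L]$. As $H$ is Lipschitz, $H\ge0.8$ on $[0,L]$.

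*Step 4: counting.* The interval $I=[L/2,L]$ has length $1/(20\zeta)$, and $\int_I(H'+\zeta)\le0.2+0.05$. By Markov's inequality, $|H'|\le10\zeta$ on a subset of $I$ of measure at least $1/(40\zeta)$. This subset is covered by the sets

$$E_\mu=\{s\in I:\ G_\mu(s)\ge3/4,\ |G_\mu'(s)|\le10\zeta\},\qquad\mu\in Z.$$

If $s\in E_\mu$, then $\mu$ has mass at least $3/4$ on $\{j:|j/w-s|<\pi\}$. Hence, $E_\mu$ has diameter at most $2\pi$ and is covered by 26 intervals of length $1/4$. On each such interval that meets $E_\mu$, we have $G_\mu\ge5/8$ and thus $G_\mu''\le-1/8$ almost everywhere. The interval therefore contributes at most $160\zeta$ to the measure of $E_\mu$.

It follows that $E_\mu\neq\emptyset$ for at least $1/(166400\,\zeta^2)$ options. Each of them has mass at least $3/4$ on $(wL/4,2wL)$.

For the scales $w=8^{-i}/\epsilon\ge4/\eta$, $i=0,1,\dots$, these intervals are disjoint, so no option is counted twice. There are at least $\log_8(1/(4\sqrt\epsilon))$ such scales, which proves the claim. ∎

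Convexity of $X$ cannot be dropped from Theorem 3.4. Let $Y$ be the unit ball of $\mathbb R^m$, $m\ge2$. The leader either chooses an orthonormal pair $(c,d)$, with unnormalised payoffs $a=d^\top y$ and $b=c^\top y$, or a further decision $x^*$, with $a=y_1-0.9$ and $b=y_1+2$. For $\epsilon+\eta<0.1$, we have $U_{\epsilon,\eta}(Y)=3$.

Let $Z$ be finite with $U(Z)>1$, and let $\sigma(c)=\max_{y\in Z}c^\top y$. Only $x^*$ can be near-optimal, so $\theta(Z)=\sigma(e_1)-0.9\le0.1$. Almost every unit vector $c$ has a unique optimal response. Its component orthogonal to $c$ is the gradient of $\sigma$ on the sphere, and it has norm at most $\theta(Z)$. Hence, $\sigma(e_1)\ge0.9$ and $\sigma\ge0.9-0.1\pi>1/2$ on the sphere. The caps $\{c:c^\top y\ge1/2\}$, $y\in Z$, thus cover the sphere. Each has normalised measure at most $e^{-m/8}$ [4, Lemma 2.2], so $|Z|\ge e^{m/8}$.

**3.5 Computational complexity.** We call an instance *polyhedral* if $X$ is the unit simplex, $Y$ is a polytope given by rational inequalities, and $a,b$ are bi-affine with rational coefficients and values in $[0,1]$. Bimatrix games are of this type. The probing argument of Theorem 3.5 also yields a hardness result.

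**Theorem 3.6.** *Given a polyhedral instance, a rational $u$ and an integer $M$ in unary, it is $\mathcal{NP}$-hard to distinguish $W(1/M,1/M)\ge u+1/M$ from $W^*\le u$.*

*Proof.* Take a 3-SAT formula with $d$ variables and clauses $C_1,\dots,C_r$. Put $L=32rd$, $N=(2r+1)L$ and $J_i=\{j:(2i-1)L<j\le(2i+1)L\}$. Let $\xi=1/(CdN^2)$ for a sufficiently large absolute integer $C$. We now write $(D\varphi)_j=\varphi_{j+1}-\varphi_j$ for $j<N$ and $(D\varphi)_N=0$.

An option is a pair $(\mu,\pi)$. Here $\mu$ is a probability vector on $\{0,\dots,N\}$, and $\pi$ assigns non-negative numbers to the literals with $\pi_l+\pi_{\neg l}=1$. The leader has two kinds of pure actions:

- For each $j$, there are two *probes*, with $(a,b)=\pm((De_j)^\top\mu,\ \mu_j)$.
- For each literal $l$, there is an action with $a=\xi-(1-\pi_l)-2(1-\mu_0)$ and $b=3+\sum_j\beta^l_j\mu_j$. Here $\beta^l_0=0$, $\beta^l_j=-\xi^2$ for $1\le j\le L$, and $\beta^l_j=1/(2d)-\mathbf 1[l\in C_i]$ for $j\in J_i$.

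For $x\in X$, let $\lambda$ be the total weight on literals, and write $b=3\lambda+(\varphi^x)^\top\mu$. Then $\|\varphi^x\|_\infty\le1$. We show that $W(\xi^2,\xi^2)\ge3-8\xi$ if the formula is satisfiable, and $W^*\le3-9\xi$ otherwise. Shifting the payoffs and dividing them by 5 then proves the theorem with $M=5/\xi^2$.

Suppose that $\pi^*$ is a satisfying assignment, and take $Z=\{(e_j,\pi^*):0\le j\le N\}$. Checking each pure action shows that $a(x,(e_j,\pi^*))\le(D\varphi^x)_j+\xi^2+\xi\lambda$. Hence, $V(x,Z)\le\xi^2+\xi\lambda$. If $x$ is uniform on the true literals, only $j=0$ is $\xi^2$-optimal, and it gives the leader $\xi$. Thus, $V(x,Z)>\theta_{\xi^2}(Z)-\xi^2$ implies $\lambda>1-2\xi$ and $v(x,Z)\ge4\lambda-1>3-8\xi$.

Conversely, let $U(Z)>3-9\xi$. Mixing opposite probes shows that $\theta=\theta(Z)\ge0$. Choose $x$ with $V(x,Z)\ge\theta-\xi$ and $v(x,Z)\ge3-9\xi$, and let $(\mu,\pi)$ be an optimal response. With $\Delta=\sum_lx_l(1-\pi_l)$, the two payoffs give

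$$\theta+\Delta+2\lambda(1-\mu_0)\le2\xi+(1-\lambda),\qquad2(1-\lambda)\le9\xi+\lambda(1-\mu_0)/2 .$$

Therefore $1-\lambda\le6\xi$, and each of $\theta$, $\Delta$ and $1-\mu_0$ is at most $8\xi$.

Let $\sigma(\varphi)=\max\{\varphi^\top\mu':(\mu',\pi')\in Z\}$. If $\|\varphi\|_\infty\le1$, then $\varphi/(N+1)$ is realised by a mixture of probes. Some maximiser $\mu'$ therefore has $(D\varphi)^\top\mu'\le(N+1)\theta$.

The matrix $e^{tD}$ is the transition matrix of a unit-rate Poisson process stopped at $N$, so $\|e^{tD}\varphi^x\|_\infty\le1$. As in Step 3 above, the Lipschitz function $t\mapsto\sigma(e^{tD}\varphi^x)$ has derivative at most $(N+1)\theta$ almost everywhere. Since $\sigma(\varphi^x)=(\varphi^x)^\top\mu\le10\xi$, we obtain for $t\le N$

$$(e^{tD}\varphi^x)_0\le\sigma(e^{tD}\varphi^x)+2(1-\mu_0)\le O(N^2\xi).$$

At time $2iL$, the process started at $0$ lies in $J_i$ with probability at least $1-2r/L$, by Chebyshev's inequality. On $J_i$, we have $\varphi^x_j\ge1/(2d)-\sum_{l\in C_i}x_l-O(\xi)$. Hence,

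$$\sum_{l\in C_i}x_l\ge\frac1{2d}-\frac{4r}L-O(N^2\xi)\ge\frac1{4d}.$$

Every clause thus contains a literal with $x_l\ge1/(12d)$, and this literal has $1-\pi_l\le12d\Delta<1/2$. Rounding $\pi$ satisfies the formula. ∎

In summary, the follower's problem is hard at high accuracy, but at fixed accuracy it has solutions of bounded size. The next section exploits the latter fact.

## 4 Linear programming solution procedure

We consider polyhedral instances and rational $\epsilon,\eta,\gamma\in(0,1]$. For fixed $u$, $\tau$, $\nu$ and $\delta_k$, the conditions (3.1) are linear in the variables $(\alpha_kz_k,\alpha_k)$, and it suffices to impose them at the $n$ vertices of $X$. The conditions $z_k\in Y$ are linear in these variables as well.

The remaining difficulty is the decision $x^*$ in (3.10). It enters only through $2(K+1)$ payoffs, and $K$ does not depend on the game. We can therefore replace it by a sample of bounded size. For a candidate $\hat x\in X$ and a number $c$, we require

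$$b(\hat x,z_0)\ge c,\qquad a(\hat x,z_k)+\frac{c-b(\hat x,z_k)}\epsilon\ge\tau+26\kappa\quad(k=0,\dots,K).\tag{4.1}$$

These conditions become linear after multiplication by the weights.

**Algorithm.** Linear programming procedure for the $(\epsilon,\eta)$-approximation of (1.2).

1. **Initialisation.** Set $\kappa=\eta/50$ and $\omega=2/\gamma$. Compute $w_k$ and $K$ from (3.3). Set $\delta_k=\kappa w_k$ and $S=\lceil(\kappa\epsilon)^{-2}\rceil\lceil\log_2(4K+4)\rceil$.
2. **Enumeration.** List all tuples $(\hat x,u,\tau,\nu,c)$ with $\hat x\in X\cap S^{-1}\mathbb Z^n$, $u\in\gamma\mathbb Z\cap[0,1]$, $\tau\in\kappa\mathbb Z\cap[-1,1]$, $\nu\in\kappa\mathbb Z\cap[0,2\omega]$ and $c\in\kappa\epsilon\mathbb Z\cap[0,1]$.
3. **Subproblem.** For each tuple, search for $z_0,\dots,z_K\in Y$ and $1=\alpha_0\le\dots\le\alpha_K$ that satisfy (3.1) and (4.1).
4. **Termination.** Return the largest $u$ whose subproblem is feasible, together with $Z'=\{z_0,\dots,z_K\}$. If there is none, return $u=0$ and any singleton.

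**Theorem 4.1.** *For a polyhedral instance, the output satisfies*

$$W(\epsilon,\eta)-2\gamma\le u\le U_{\epsilon\eta/50,\,\eta/2}(Z')\le U(Z')\le W^*.$$

*The running time is at most $\min\{n^S,(S+1)^n\}$ times a polynomial in the input size, $1/\epsilon$, $1/\eta$ and $1/\gamma$.*

*Proof.* Consider a feasible subproblem. By (4.1), every $\kappa\epsilon$-optimal response to $\hat x$ gives the leader at least $\tau+25\kappa=\tau+\eta/2$. Thus $\theta_{\kappa\epsilon}(Z')-\eta/2\ge\tau$, and Lemma 3.1 yields $U_{\kappa\epsilon,\eta/2}(Z')\ge u$.

For the first inequality, let $u$ be the largest multiple of $\gamma$ with $u+\gamma<W(\epsilon,\eta)$. Then $u\ge W(\epsilon,\eta)-2\gamma$, and we may assume that $u\ge0$. Choose $Z$ with $U_{\epsilon,\eta}(Z)\ge u+\gamma$, and round $\theta_\epsilon(Z)-\eta$ up to a multiple $\tau_0$ of $\kappa$. Then $Z$ enforces $(u+\gamma,\tau_0)$. As in the proof of Theorem 3.4, we obtain a decision $x^*$ and a ladder for $(u,\tau)$ that satisfy (3.10), where

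$$\tau=\tau_0+17\kappa\le\theta_\epsilon(Z)-32\kappa.$$

We scale the weights so that $\alpha_0=1$.

Let $\hat x$ be the average of $S$ vertices drawn independently according to $x^*$. By Hoeffding's inequality, all numbers $a(\hat x,z_k)$ and $b(\hat x,z_k)$ lie within $\kappa\epsilon$ of their values at $x^*$, except with probability at most $4(K+1)e^{-2S\kappa^2\epsilon^2}<1$. Fix such an $\hat x$, and round $b(\hat x,z_0)$ down to a multiple $c$ of $\kappa\epsilon$.

Sampling reduces the left side of (3.10) by at most $3\kappa$, and rounding by at most $\kappa$. Since $\theta_\epsilon(Z)-6\kappa\ge\tau+26\kappa$, condition (4.1) holds, so this tuple has a feasible subproblem.

Finally, there are at most $\min\{n^S,(S+1)^n\}$ candidates $\hat x$. Each leads to polynomially many linear programs of polynomial size. ∎

The procedure is thus polynomial for fixed tolerances, and fully polynomial for a fixed number of leader actions. By Theorem 3.6, applied with $\epsilon=\eta=3\gamma=1/M$, no procedure with the same guarantee is fully polynomial on all polyhedral instances unless $\mathcal P=\mathcal{NP}$.

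## 5 Analytical results

We revisit the examples from Section 1 with their unnormalised payoffs. A single option is optimal in the first, while the second illustrates a ladder.

**Problem 1.** *Production planning with investment option, without the market share constraint of [16].*

The leader produces $x\in[0,200]$ and the follower $q\in[0,100]$. Both earn the unit margin $50-0.3(x+q)$, and investing adds $12q-500\le7q$ to the follower's profit. A lottery with mean quantity $q$ therefore gives him at most $q(57-0.3(x+q))$.

Fix any menu. Adding the two optimality inequalities shows that the mean quantity of an optimal response cannot increase with $x$. Let $(x,q)$ be a limit of a maximising sequence and the mean quantities of its worst optimal responses. Then $\theta(Z)=x(50-0.3(x+q))$, and every $x'>x$ secures at least $x'(50-0.3(x'+q))$. This forces $0.6x\ge50-0.3q$. Hence,

$$U(Z)\le q(32-0.15q)\le1700 .$$

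The single option 'invest and produce 100' attains this value, since the leader responds with $x=100/3$. Thus $W^*=1700$. The follower should keep the investment that harmed him and give up everything else.

**Problem 2.** *Principal-agent problem.*

For the efforts $z_0=0.7$, $z_1=0.4$ and $z_2=0$, the payoffs $(a,b)$ are

$$(2.45(1-x),\ 8.3+2.45x),\qquad(0.8(1-x),\ 9.6+0.8x),\qquad(0,\ 10).$$

Let $u<u^*=10+38/165$ and $\tau=0.4$. We take the weights $(1,49/16,49/16)$, the steps $\delta_0=u^*-u$ and $\delta_1=1$, and the rate $\nu=0$.

For $k=0$, the left side of (3.1a) equals $\frac{33}{16}(u^*-u)$, and the right side is at most $2.05(u^*-u)$. For $k=1$, equality holds, and (3.1b) reads $0\ge-0.4$. The three efforts therefore form a ladder. The principal can earn more than $0.5$, so Lemma 3.1 confirms that he concedes $u^*$.

The curve of Lemma 3.2 also has a familiar form here. With expected output $R$ and expected effort cost $C$, equality in (3.2) at constant weight gives $R'=-R$ and $C'=\tau-R$. Along this curve, the agent chooses $R=\tau/(1-x)$, so the principal earns $\tau$ over a whole range of shares. Equal-profit constructions of this kind appear in [7, 12].

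## 6 Conclusion

We studied which options the follower in a pessimistic bi-level problem should keep. Under assumption (A), every menu can be replaced, up to small errors, by a ladder in its convex hull whose length does not depend on the dimensions of the game. For small fixed loss, small $\eta$ and $\epsilon\le\eta^2$, we determined the worst-case number of options up to a constant factor. For polyhedral instances, we obtained an approximation scheme and a hardness result.

Our guarantees are relative to $W(\epsilon,\eta)$. This is unavoidable for the size bound: since $W^*\ge W(\epsilon,\eta)$, Theorem 3.5 shows that no fixed number of options comes within $1/500$ of $W^*$ in all games.

Several questions remain open. We do not know whether the factor $1/\gamma$ in Theorem 3.4 is necessary, or whether $W^*$ can be computed exactly for bimatrix games. Our ladders use lotteries, so menus of pure actions require different methods. Finally, it would be of interest to admit leader constraints that must hold for all optimal responses, such as the market share constraint of [16].
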